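\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rt}{r_{\mathrm{tar}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1. #2}}

\title{\bfseries The Minimax Number of Expert Evaluations for\\
Safe Delegation to Generate--Verify Workflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organization that wants to release AI-generated answers without review must first pay experts to establish that doing so is safe. We determine the order of this cost for black-box generate--verify workflows with $L$ verifier thresholds and $T$ rounds. Suppose that some threshold and round limit automate a share $\rt$ of tasks with an error rate $\Delta_e$ below the tolerance $\alpha$. Let $\delta$ and $\eta$ be the permitted probabilities of an unsafe deployment and of a missed automation target. For $\alpha\le1/2$ and $\Delta_e\le\alpha/2$, the minimax number of expert evaluations is, up to universal constants,
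\[
\frac{\alpha}{\Delta_e^2}\Bigl\{D\log\frac1\eta+\log\frac1\delta\Bigr\},
\qquad
D=\min\Bigl\{LT,\ \min(L,T)\log\frac{\mathrm e}{\rt}\Bigr\}.
\]
Cho and Sun (2026) obtained the rate when $L,T,\rt,\alpha$ and an automation-rate separation are held fixed. We improve both of their bounds until they agree in every parameter. The automation target enters only logarithmically, the separation plays no role, and the cost stays bounded as the threshold grid is refined.
\end{abstract}

\section{Introduction}

Organizations that hand recurring work to AI need to know which outputs can leave without an expert reading them. In a generate--verify workflow, one model proposes an answer, another scores it, and the two repeat this exchange for several rounds. A natural policy releases the first answer whose score reaches a threshold and calls an expert if none does within a round limit. Since the verifier can be wrong, such a policy must be checked against expert judgments. The number of judgments needed is the main human cost of adopting the workflow.

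\citet{cho2026} turn this cost into a minimax quantity $n^\star$. It is the least number of evaluations with which a procedure can keep the released error rate at most $\alpha$ with probability $1-\delta$, and can reach automation $\rt$ with probability $1-\eta$ whenever a candidate policy does so with quality margin $\Delta_e$. They also assume that this candidate is separated by $\Delta_r$, in automation rate, from below-target competitors. For $L$ thresholds and $T$ rounds, their Theorems~3 and~4 and the accompanying proofs give
\begin{equation}\label{eq:old}
\frac{\alpha(1-\alpha)}{\Delta_e^2}\log\frac1{\delta\eta}
\ \lesssim\ n^\star\ \lesssim\
\frac{L\log(LT/(\delta\eta))}{\rt\Delta_e^2}+\frac{L\log(L/\eta)}{\Delta_r^2}.
\end{equation}
As they point out, the two sides disagree in $L$, $\rt$ and $\Delta_r$. They also disagree in $T$ and $\alpha$. Thus \eqref{eq:old} cannot tell an organization what it must pay for a finer threshold grid, a longer workflow, or a different target.

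In this paper, we close all of these gaps. Put
\begin{equation}\label{eq:D}
K=\min(L,T),\qquad D=\min\{LT,\ K\log(\mathrm e/\rt)\}.
\end{equation}
For positive thresholds, $\alpha\le1/2$, $\Delta_e\le\alpha/2$ and $\delta,\eta\le1/4$, we prove that
\begin{equation}\label{eq:main}
n^\star=\Theta\!\left(\frac{\alpha}{\Delta_e^2}\Bigl\{D\log\frac1\eta+\log\frac1\delta\Bigr\}\right)
\end{equation}
with universal constants. For $\alpha>1/2$, the same bounds hold with an additional factor $1-\alpha$ in the lower bound.

\subsection{Related Literature and Our Contributions}

Our analysis draws on work in risk calibration and in adaptive sampling.

\noindent\textbf{Calibration of Selective Systems.}
The model and the minimax question are those of \citet{cho2026}, the closest earlier work. Their method follows Learn then Test \citep{angelopoulos2025}, from which we also take the device of searching on one sample and testing on another. \citet{zecchin2025} make Learn then Test adaptive through e-processes. \citet{yu2026} certify selective risk jointly with an acceptance floor from an i.i.d.\ labeled sample, whose size grows with the reciprocal of the floor. Under covariate shift, \citet{liu2026} separate the labeled cost of certifying risk from the unlabeled cost of certifying coverage. \citet{hegazy2026} control false discoveries in generator--verifier loops using labeled past runs. These results do not determine $n^\star$, whose definition lets the procedure choose the answers that experts see.

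\noindent\textbf{Adaptive Sampling and Learning Theory.}
\citet{jain2019} give instance-dependent label bounds, with logarithmic factors, for active selection under a false discovery constraint. \citet{sabharwal2018} estimate precision curves by stratified sampling under a monotonicity assumption. Our geometric scales are a stratification of this kind, used without monotonicity. That one label serves a whole interval of thresholds is the semi-bandit feedback of \citet{balcan2020}. We use a variant of median elimination \citep{evendar2006}, a chaining argument in the style of bracketing \citep{ossiander1987}, and the change of measure of \citet{mannor2004}. In binary classification, leaving the hypothesis class removes a logarithm of the inverse error rate \citep{hanneke2024,mathiasen2026}. This motivates our use of rules outside the candidate family. Our construction is different, because a release decision cannot be revisited and the automation target must be met exactly.

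\medskip
We add three things to this literature.

\noindent\textbf{Minimax Rate.} We prove \eqref{eq:main}, strengthening both sides of \eqref{eq:old} in the same information model.

\noindent\textbf{Statistical Methodology.} We show that the candidates at one automation scale form only $O(K)$ groups. Fallback rules then allow us to search these groups without losing a logarithm of $L$, $T$, $1/\alpha$ or $1/\Delta_e$.

\noindent\textbf{Practical Implications.} The price of safety, $\log(1/\delta)$, is paid once if the sampling plan reacts to expert labels. It must be paid $D$ times if the plan does not.

\medskip
Section~\ref{sec:setup} states the problem and the geometry of the candidates. Section~\ref{sec:method} presents the method, Section~\ref{sec:theory} gives the matching bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material. Throughout, $O(\cdot)$ and $\Theta(\cdot)$ hide universal constants only.

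\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{cho2026}. An environment $P$ consists of a task distribution, a generator, a verifier, and a deterministic quality function $Q$ with values in $\{0,1\}$. Given a task $X$, round $t$ produces an answer $C_t$, which may depend on the whole history, and a score $S_t\in[0,1]$, whose law depends on $(X,C_t)$. We call $\omega=(X,C_{1:T},S_{1:T})$ a trajectory. One expert evaluation reveals one error label $Y_t=1-Q(X,C_t)$.

A deterministic deployment rule is a stopping time $v$ with values in $\{1,\ldots,T,\infty\}$. It releases $C_v$ on the event $R_v=\{v\le T\}$ and escalates otherwise. Its automation rate, bad-release probability and error rate are
\[
r_P(v)=P(R_v),\qquad b_P(v)=P(v\le T,\ Y_v=1),\qquad e_P(v)=b_P(v)/r_P(v).
\]
Rules may be randomized, in which case $r_P$ and $b_P$ average over the randomization. We write mixtures of rules as convex combinations.

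Fix thresholds $s_1<\cdots<s_L$ in $[0,1]$. Let $\tau_j$ be the first $t\le T$ with $S_t\ge s_j$, or $\infty$ if there is none, so that $\tau_1\le\cdots\le\tau_L$. The \emph{candidate} $c=(j,m)$, with $1\le m\le T$, releases at time $\tau_j$ on $R_c=\{\tau_j\le m\}$ and escalates otherwise.

Fix $0<\Delta_e<\alpha<1$, $\rt,\Delta_r\in(0,1]$ and $\delta,\eta\in(0,1/4]$. For a candidate $c=(j,m)$, consider the conditions
\begin{gather}
r_P(c)\ge\rt\quad\text{and}\quad e_P(c)\le\alpha-\Delta_e,\label{eq:cap}\\
r_P(c)-r_P(c')\ge\Delta_r\quad\text{for all $c'=(j',m')$ with $j'\ne j$ and $r_P(c')<\rt$.}\label{eq:sep}
\end{gather}
A procedure may run the workflow as often as it likes and choose answers for evaluation adaptively. It must stop almost surely and output a rule $\widehat\pi$, which need not be a candidate. We ask that
\begin{align}
\mathbb P_P\bigl(b_P(\widehat\pi)\le\alpha r_P(\widehat\pi)\bigr)&\ge1-\delta
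&&\text{whenever some candidate has $r_P(c)>0$,}\label{eq:Q}\\
\mathbb P_P\bigl(r_P(\widehat\pi)\ge\rt\bigr)&\ge1-\eta
&&\text{whenever some candidate satisfies \eqref{eq:cap} and \eqref{eq:sep}.}\label{eq:A}
\end{align}
As in Section~4.3 of \citet{cho2026}, $n^\star$ is the least $n$ for which some procedure satisfies \eqref{eq:Q} and \eqref{eq:A} with at most $n$ evaluations.

Many candidates release the same answers. To quantify this, consider a rectangle of candidates $I=[j_1,j_2]\times[m_1,m_2]$ and define
\[
G_I=\{\tau_{j_1}=\tau_{j_2}\le m_1\},\qquad U_I=\{\tau_{j_1}\le m_2\}\setminus G_I.
\]
On $G_I$, all candidates in $I$ release the same answer. Outside $G_I\cup U_I$, they all escalate. They can therefore disagree only on $U_I$. A \emph{staircase} is a set $\{(j,m):j\le\ell,\ 1\le m\le\bar m(j)\}$, where $\bar m$ is nondecreasing with values in $\{0,\ldots,T\}$.

\begin{proposition}[Geometry of the candidates]\label{prop:geometry}
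Let $\mathcal A$ be a staircase, and let $\lambda$ be a finite measure on trajectories with $\lambda(R_c)\le1$ for all $c\in\mathcal A$. There are nested partitions of $\mathcal A$ into rectangles, called cells of depth $k=0,1,\ldots$, with the following properties.
\begin{enumerate}
\item[(i)] There are at most $576K$ cells of depth zero, called roots. Each cell has at most four children.
\item[(ii)] Each cell $I$ of depth $k$ satisfies $\lambda(U_I)\le2^{-k}/6$.
\item[(iii)] For each root, the number of distinct rounds at which its candidates release has $\lambda$-integral at most $2$.
\end{enumerate}
\end{proposition}

To interpret the proposition, take $\lambda=P/(2\rho)$. The candidates with automation between $\rho$ and $2\rho$ then fall into $O(K)$ groups, and each candidate releases a constant share of the answers used by its group. One labeled sample per group is thus informative about all of its members. There are $O(\log(\mathrm e/\rt))$ such scales, which explains the form of $D$.

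\section{Proposed Method}\label{sec:method}

The method searches for one promising rule and then tests it on fresh tasks. Only the test is responsible for safety. The search can therefore be adaptive, and its cost does not involve $\delta$.

\subsection{Unlabeled Records and Fallback Rules}

We first record $N$ complete trajectories without consulting an expert. Let $\mu$ be the empirical distribution of this pool, and define $r_\mu,b_\mu,e_\mu$ with $\mu$ in place of $P$. Automation rates under $\mu$ are known exactly. We learn error rates by sampling from the pool with replacement.

The search treats a rectangle of candidates as a single rule, which defers to another rule wherever the candidates may disagree. Given a rectangle $I$ and a rule $v$, define the \emph{splice}
\begin{equation}\label{eq:splice}
\pi[I,v]=\begin{cases}\tau_{j_1}&\text{on }G_I,\\ v&\text{on }U_I,\\ \infty&\text{otherwise.}\end{cases}
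\end{equation}
Suppose that $v\ge\tau_{j_2}\wedge T$. At time $\tau_{j_1}$ we know which case applies, and on $U_I$ we have $v\ge\tau_{j_1}$. Hence $\pi[I,v]$ is a stopping time, and it again satisfies $\pi[I,v]\ge\tau_{j_2}\wedge T$.

Let $\mathcal V$ contain the rules obtained from the constant rules $T$ and $\infty$ by at most $\lceil\log_2(2/\alpha)\rceil$ such splices. Each candidate $c=\pi[\{c\},\infty]$ belongs to $\mathcal V$. Since there are at most $(LT)^2$ rectangles, $\log|\mathcal V|=O(\log(2/\alpha)\log(2LT))$.

\subsection{Search at One Automation Scale}

Fix a scale $\rho$, and suppose that an unknown candidate $c^\star$ with low error has automation in $[\rho,2\rho]$. The difficulty is that $U_I$ may have mass much larger than $\alpha\rho$. Releasing arbitrary answers there would destroy quality, whereas escalating there could miss the target. Refining the cells until $\mu(U_I)\le\alpha\rho$ avoids both problems, but a union bound over the refined cells costs a factor $\log(1/\alpha)$.

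We instead maintain a \emph{fallback} $v$, used on $U_I$, and a \emph{reserve} $w$, mixed in to restore lost automation. The fallback must act late enough to be spliced with $c^\star$. The reserve must have enough surplus automation to compensate for tasks that $c^\star$ releases and $v$ escalates. The first phase of the search starts from trivial $v$ and $w$ and repeatedly halves a bound on their bad-release probabilities, while preserving these two properties. Once the bound is $O(\alpha\rho)$, the second phase minimizes a penalized error estimate over the cells. The full construction is in Section~\ref{sec:proofsearch}.

\begin{proposition}[Search at one scale]\label{prop:search}
Fix a pool, $\rho\in(0,1]$, $\theta\in[0,\alpha]$, $\Delta\in(0,\alpha]$ and $\beta\in(0,1/2]$. There is a procedure $\mathrm{Search}(\rho,\theta,\Delta,\beta)$ that always uses $O(K\alpha\Delta^{-2}\log(1/\beta))$ evaluations. It returns either nothing or a mixture $\psi$ of rules $v\wedge v'$, with $v,v'\in\mathcal V$, such that $r_\mu(\psi)\ge\rho$. If some candidate $c^\star$ has $\rho\le r_\mu(c^\star)\le2\rho$ and $e_\mu(c^\star)\le\theta$, then with probability at least $1-\beta$ it returns a rule with $e_\mu(\psi)\le\theta+\Delta$.
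\end{proposition}

\subsection{Deployment and Quality Guarantee}

Algorithm~\ref{alg} runs the search at every scale, unless treating all $LT$ candidates separately is cheaper. It picks one of the resulting rules by median elimination. It then releases a very small share of the escalated tasks to make up for sampling error in the pool. This step spends part of the quality margin and makes the separation condition \eqref{eq:sep} unnecessary.

\begin{algorithm}[ht]
\caption{Search and Approval with Fallback Rules}\label{alg}
\begin{algorithmic}[1]
\State Set $\Delta=\Delta_e/10$, $\theta=\alpha-9\Delta$, $\xi=\rt\Delta/4$ and $\rho_0=\rt-\xi$
\Statex \textbf{Unlabeled collection.}
\State Record $N=\lceil\log(16|\mathcal V|^2/\eta)/(2\xi^2)\rceil$ independent complete trajectories
\Statex \textbf{Search.}
\If{$D=LT$}
\State Let $\mathcal L$ contain the candidates with $r_\mu(c)\ge\rho_0$
\Else
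\State Let $\mathcal L$ contain the outputs of $\mathrm{Search}(2^i\rho_0,\theta,\Delta,\eta/4)$ for integers $i\ge0$ with $2^i\rho_0\le1$
\EndIf
\State Select $\psi\in\mathcal L$ by Lemma~\ref{lem:select}, with values $e_\mu$, equal priorities, $a=\alpha$, level $\theta+\Delta$, tolerance $\Delta$ and failure probability $\eta/4$; if no rule is selected, escalate every task and stop
\State Let $\pi$ follow $\psi$, except that when $\psi$ would escalate, $\pi$ releases $C_T$ with probability $\zeta=2\xi/(1-\rt+2\xi)$
\Statex \textbf{Quality approval.}
\State Run $\pi$ on fresh tasks and evaluate its first $n_1=\lceil32\alpha\Delta_e^{-2}\log(8/(\delta\eta))\rceil$ releases
\State Output $\widehat\pi=\pi$ if the observed error rate is at most $\alpha-\Delta_e/4$; otherwise escalate every task
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quality Protection]\label{thm:quality}
In every environment, Algorithm~\ref{alg} stops almost surely and satisfies $\mathbb P_P(b_P(\widehat\pi)\le\alpha r_P(\widehat\pi))\ge1-\delta$.
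\end{theorem}

In particular, an organization that overestimates the available margin $\Delta_e$ may lose automation, but it keeps its quality guarantee.

\section{Theoretical Results}\label{sec:theory}

We first bound the number of evaluations used by Algorithm~\ref{alg}. We then show that this bound is optimal in every parameter.

\subsection{Expert Effort for Targeted Automation}

\begin{theorem}[Sufficient Expert Evaluations]\label{thm:upper}
In every environment, Algorithm~\ref{alg} uses at most
\[
O\!\left(\frac{\alpha}{\Delta_e^2}\Bigl\{D\log\frac1\eta+\log\frac1\delta\Bigr\}\right)
\]
evaluations. If some candidate satisfies \eqref{eq:cap}, then
\[
\mathbb P_P\bigl(r_P(\widehat\pi)\ge\rt,\ e_P(\widehat\pi)\le\alpha-\Delta_e/2\bigr)\ge1-\eta.
\]
\end{theorem}

Compared with the upper bound in \eqref{eq:old}, Theorem~\ref{thm:upper} replaces $1/\rt$ by $\log(\mathrm e/\rt)$ and $L$ by $\min(L,T)$. It removes $\log(LT)$ and the whole $\Delta_r$ term, and it gains a factor $\alpha$. The coefficient of $\log(1/\delta)$ no longer depends on the candidate family or the target. The unlabeled pool has polynomial size,
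\[
N=O\!\left(\frac{\log(2/\alpha)\log(2LT)+\log(1/\eta)}{\rt^2\Delta_e^2}\right).
\]

\subsection{Fundamental Limits on Expert Evaluation}

We call a procedure \emph{label-independent} if its choice of answers to evaluate does not depend on the labels it has received. The method of \citet{cho2026} is of this type.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Suppose that the task and answer spaces are infinite standard Borel spaces, all rules are measurable, $s_1>0$, and $\Delta_e\le\alpha/2$. For every $L,T$ and all $\rt,\Delta_r\in(0,1]$,
\[
n^\star\ge\frac{\alpha(1-\alpha)}{324\,\Delta_e^2}\Bigl\{D\log\frac1\eta+\log\frac1\delta\Bigr\}.
\]
A label-independent procedure satisfying \eqref{eq:Q} and \eqref{eq:A} needs a budget of at least
\[
\frac{\alpha(1-\alpha)}{576\,\Delta_e^2}\,D\log\frac1{\delta\eta}.
\]
\end{theorem}

Theorems~\ref{thm:quality}--\ref{thm:lower} together prove \eqref{eq:main}. They show that $D$ is the effective number of candidates. For a high automation target it has order $\min(L,T)$. Once $L\ge\max\{T,\log(\mathrm e/\rt)\}$, adding thresholds leaves it unchanged. The condition $s_1>0$ excludes a threshold that every answer passes. If $s_1=0$ and $L\ge2$, the same proof applies with $L-1$ in place of $L$.

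\noindent\textbf{Proof sketch.}
We divide the tasks into groups of geometrically increasing mass and shift the score sequence from one group to the next. This yields at least $D/8$ disjoint sets of answers, each making up at least three quarters of the releases of some candidate. In a baseline family of environments, all answers have error probability slightly above $\alpha$, so a valid procedure rarely reaches the target. Lowering the error probability on any one set creates a candidate that satisfies \eqref{eq:cap}. To notice this with probability $1-\eta$, the procedure must spend order $\alpha(1-\alpha)\Delta_e^{-2}\log(1/\eta)$ evaluations on every set under the baseline. Reversing the comparison gives the term in $\delta$.

\section{Conclusion and Discussion}\label{sec:conclusion}

We determined the minimax expert effort for safe delegation to a generate--verify workflow. It is the sum of a search cost, governed by $D$ and $\eta$, and an approval cost, governed by $\delta$.

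Our result concerns rates. The constants are large, and we make no empirical claim. Unlike the method of \citet{cho2026}, ours takes $\rt$ and $\Delta_e$ as inputs, uses additional unlabeled executions, and deploys a randomized history-dependent rule. Their definition of $n^\star$ allows all three. One question for future work is whether the same rate can be attained by mixtures of candidates and the rule that always releases. Another is how the rate changes when unlabeled executions are also rationed.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

We call an estimate $\widehat f$ of a real number $f$ \emph{$(a,\varepsilon)$-accurate} if
\[
\min(f,\widehat f\,)\le a\quad\Longrightarrow\quad|\widehat f-f|\le\varepsilon.
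\]
The three supporting lemmas are collected in Section~\ref{sec:lemmas}.

\subsection{Proof of Proposition~\ref{prop:geometry}}

\begin{proof}
We construct one monotone coordinate for thresholds and one for round limits, and then cut both dyadically.

\step{1}{Bound the total change across thresholds.}
For $j<\ell$, let $h_j=\lambda(\tau_j\le\bar m(j),\ \tau_j<\tau_{j+1})$. For $j\le\ell$, put $x(j)=\sum_{i<j}h_i$.

Fix $t\le\bar m(\ell)$, and let $j_t$ be the least $j$ with $\bar m(j)\ge t$. The events $\{\tau_j=t<\tau_{j+1}\}$, for $j_t\le j<\ell$, are disjoint and contained in $R_{(j_t,t)}$. Since $(j_t,t)\in\mathcal A$, their total mass is at most one. Summing over $t$ gives $0\le x(j)\le T$.

\step{2}{Form blocks of thresholds.}
Group the indices $j\le\ell$ with $\bar m(j)\ge1$ by the value of $(\bar m(j),\lfloor x(j)\rfloor)$. Both entries are nondecreasing, with values in $\{1,\ldots,T\}$ and $\{0,\ldots,T\}$ respectively. The groups are therefore intervals, which we call blocks, and there are at most $\min(L,2T)\le2K$ of them.

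Fix a block $J$ with common limit $\bar m$. For $m\le\bar m$, let
\[
y(m)=\int\bigl|\{\tau_j:j\in J\}\cap[1,m]\bigr|\,d\lambda .
\]
Consider the distinct values $\tau_j\le\bar m$ with $j\in J$. There are none unless $\tau_{\min J}\le\bar m$. Each value other than the largest equals $\tau_j$ for some $j$ with $j,j+1\in J$ and $\tau_j<\tau_{j+1}$. Hence
\begin{equation}\label{eq:y}
y(\bar m)\le\lambda(R_{(\min J,\bar m)})+x(\max J)-x(\min J)<2.
\end{equation}

\step{3}{Define the cells.}
At depth $k$, partition $J\times[1,\bar m]$ by the value of
\[
\bigl(\lfloor12\cdot2^kx(j)\rfloor,\ \lfloor12\cdot2^ky(m)\rfloor\bigr).
\]
The parts are rectangles because $x$ and $y$ are nondecreasing. Each block has at most $12\cdot24$ roots, and each cell has at most four children. This proves (i), and \eqref{eq:y} proves (iii).

Let $I=[j_1,j_2]\times[m_1,m_2]$ be a cell of depth $k$. On $U_I$ we have $\tau_{j_1}\le m_2\le\bar m$, and either $\tau_{j_1}<\tau_{j_2}$ or $\tau_{j_1}>m_1$. In the first case, $\tau_{j_1}=\tau_j<\tau_{j+1}$ for some $j\in[j_1,j_2)$. In the second, the integrand of $y(m_2)$ exceeds that of $y(m_1)$ by at least one. Thus
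\[
\lambda(U_I)\le x(j_2)-x(j_1)+y(m_2)-y(m_1)\le2^{-k}/6.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}\label{sec:proofsearch}

\begin{proof}
All rates in this proof refer to $\mu$, and we omit the subscript. Write $\Omega$ for the pool and $c^\star=(j^\star,m^\star)$. Every sampling step uses fresh randomness. The evaluation counts, and all statements about automation that do not involve $c^\star$, hold whether or not $c^\star$ exists. If at any point there is no item to select, or a selection returns nothing, the search returns nothing.

A \emph{backup} is a triple $(v,\ell,w)$, where $v$ is a deterministic rule, $\ell\le L$, and $w$ is a mixture, such that
\[
v\ge\tau_\ell\wedge T,\qquad r(v)\le3\rho,\qquad \sigma:=r(w)-\rho\ge0 .
\]
It is \emph{$a$-good} if, in addition,
\begin{equation}\label{eq:good}
\ell\ge j^\star,\qquad \mu(R_{c^\star}\setminus R_v)\le2\sigma,\qquad \max\{b(v),b(w)\}\le a\rho .
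\end{equation}
We always have $\varepsilon\le a\le64$ below, so rounding up a sample size of order $a/\varepsilon^2$ affects only constants.

\step{1}{Estimate where the fallback makes errors.}
Fix a backup, $0<\varepsilon\le a$ and $\beta'\le1/2$. Define the measure $\nu(A)=\mu(A\cap R_v\cap\{Y_v=1\})$. Draw $n$ trajectories from $\mu(\cdot\mid R_v)$ and evaluate the answers released by $v$. Let $\widehat\nu$ put mass $r(v)/n$ on each erroneous draw. If $r(v)=0$, take $\widehat\nu=0$. We claim that $n=O(Ka\varepsilon^{-2}\log(1/\beta'))$ suffices for the following. If $b(v)\le a\rho$, then with probability at least $1-\beta'$,
\begin{equation}\label{eq:profile}
\widehat\nu(\Omega)\le2a\rho,\qquad
|\widehat\nu(U_I)-\nu(U_I)|\le\varepsilon\rho\quad\text{for every rectangle }I.
\end{equation}

On one trajectory, $j\mapsto\tau_j$ has at most $K$ finite values and at most $K$ jumps. Given $q$ trajectories, the thresholds therefore split into at most $qK+1$ intervals on which all passage times are constant. The round limits likewise split into at most $qK+1$ intervals on which all comparisons $\tau_j\le m$ are constant. So the sets $U_I$ induce at most $(qK+1)^4$ subsets of these trajectories. Their VC dimension is thus $O(\log(2K))$, and in particular $O(K)$.

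By Lemma~\ref{lem:binomial} with $\kappa=r(v)/\rho\le3$, we have $|\widehat\nu(\Omega)-b(v)|\le\varepsilon\rho/2$ with probability at least $1-\beta'/2$. This gives the first part of \eqref{eq:profile}. Given their number $n_e$, the erroneous draws are i.i.d.\ from $\nu/b(v)$. By Lemma~\ref{lem:vc}, with probability at least $1-\beta'/2$, all $I$ satisfy
\[
|\widehat\nu(U_I)-\nu(U_I)|\le|\widehat\nu(\Omega)-b(v)|
+\widehat\nu(\Omega)\,O\!\left(\sqrt{\frac{K+\log(2/\beta')}{n_e}}\right),
\]
where the last term is absent if $n_e=0$. Since $\widehat\nu(\Omega)^2/n_e=\widehat\nu(\Omega)r(v)/n\le6a\rho^2/n$, the stated $n$ makes that term at most $\varepsilon\rho/2$. This proves the claim.

\step{2}{Construct cells adapted to the backup.}
If $\widehat\nu(\Omega)>2a\rho$, the search returns nothing. Otherwise put
\begin{gather*}
\mathcal A=\{c=(j,m):\ j\le\ell,\ r(c)\le2\rho,\ \mu(R_c\setminus R_v)\le2\sigma\},\\
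\lambda(A)=\frac{\mu(A)}{6\rho}+\frac{\mu(A\setminus R_v)}{6\sigma}+\frac{\widehat\nu(A)}{6a\rho},
\end{gather*}
omitting the middle term if $\sigma=0$. The event $R_{(j,m)}$ shrinks when $j$ increases or $m$ decreases, so $\mathcal A$ is a staircase. Also $\lambda(R_c)\le1$ on $\mathcal A$. We take the cells of Proposition~\ref{prop:geometry}, regarding cells of different depths as distinct. A cell $I$ of depth $k$ satisfies
\begin{equation}\label{eq:width}
\mu(U_I)\le2^{-k}\rho,\qquad
\mu(U_I\setminus R_v)\le2^{-k}\sigma,\qquad
\widehat\nu(U_I)\le2^{-k}a\rho .
\end{equation}
When $\sigma=0$, the middle inequality holds because $U_I\subseteq R_{(j_1,m_2)}$ and $(j_1,m_2)\in\mathcal A$.

Let $\pi_I=\pi[I,v]$, which is a valid splice since $j_2\le\ell$. Let $r_I=\mu(G_I)$ and $b_I=\mu(G_I\cap\{Y_{\tau_{j_1}}=1\})$. For every $c\in I$ we have $G_I\subseteq R_c\subseteq G_I\cup U_I$, and $c$ releases at time $\tau_{j_1}$ on $G_I$. Hence
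\begin{equation}\label{eq:cell}
b_I\le b(c),\qquad r(c)-2^{-k}\rho\le r_I\le r(c)\le2\rho,\qquad
\mu(R_c\setminus R_{\pi_I})\le2^{-k}\sigma .
\end{equation}
Call a cell \emph{live} if it contains a candidate with $r(c)\ge\rho$. Ancestors of live cells are live. By \eqref{eq:width} and \eqref{eq:cell}, every live cell satisfies
\begin{equation}\label{eq:live}
\rho-2^{-k}\sigma\le r(\pi_I)\le3\rho .
\end{equation}
If the backup is $a$-good, then $c^\star\in\mathcal A$ and the cells containing it are live. Finally, on the event \eqref{eq:profile},
\begin{equation}\label{eq:err}
b(\pi_I)=b_I+\nu(U_I)\le b_I+(2^{-k}a+\varepsilon)\rho .
\end{equation}

\step{3}{Halve the error bound of the backup.}
Suppose $a\ge64\alpha$. Apply Steps~1 and~2 with $\varepsilon=a/32$, and consider the $O(K)$ live cells of depth $5$. Give them the values $f_I=b(\pi_I)/\rho$. These can be estimated by sampling releases of $\pi_I$, and Lemma~\ref{lem:binomial} applies with $\kappa\le3$. Run Lemma~\ref{lem:select} twice, with level $3a/32$, tolerance $a/32$ and failure probability $\beta'$.

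In the first run, the priority of $I$ is its largest threshold index $j_2(I)$. Call the result $I'$. In the second, the priority of $I$ is the known number $\mu(R_{\pi_I}\setminus R_{\pi_{I'}})$. Call the result $I''$. Set
\[
v'=\pi_{I'},\qquad \ell'=j_2(I'),\qquad w'=\tfrac34(\pi_{I'}\wedge\pi_{I''})+\tfrac14w .
\]
By \eqref{eq:live}, the new surplus $\sigma'=r(w')-\rho$ satisfies
\begin{equation}\label{eq:surplus}
\sigma'\ge\tfrac34\bigl\{\mu(R_{\pi_{I''}}\setminus R_{v'})-\sigma/32\bigr\}+\sigma/4\ge0 .
\end{equation}
Also $v'\ge\tau_{\ell'}\wedge T$ and $r(v')\le3\rho$. So $(v',\ell',w')$ is always a backup. This step uses $O(Ka^{-1}\log(1/\beta'))$ evaluations.

Now suppose the old backup is $a$-good. We show that the new one is $(a/2)$-good with probability at least $1-3\beta'$. Let $I^\star$ be the cell of depth $5$ containing $c^\star$. Since $b(c^\star)\le2\alpha\rho\le a\rho/32$, equations \eqref{eq:cell} and \eqref{eq:err} give $f_{I^\star}\le3a/32$ on the event \eqref{eq:profile}. Suppose that this event holds and both selections succeed relative to $I^\star$. Then $f_{I'},f_{I''}\le a/8$, so
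\[
b(v')\le a\rho/8,\qquad
b(w')\le\tfrac34\{b(\pi_{I'})+b(\pi_{I''})\}+\tfrac14a\rho\le a\rho/2 .
\]
The first priority gives $\ell'\ge j_2(I^\star)\ge j^\star$. The second priority and \eqref{eq:cell} give
\[
\mu(R_{\pi_{I''}}\setminus R_{v'})\ge\mu(R_{\pi_{I^\star}}\setminus R_{v'})\ge\mu(R_{c^\star}\setminus R_{v'})-\sigma/32 .
\]
Substituting in \eqref{eq:surplus} yields $\sigma'\ge\frac34\mu(R_{c^\star}\setminus R_{v'})$. All three conditions in \eqref{eq:good} follow.

\step{4}{Obtain a $64\alpha$-good backup.}
Start with $\ell=L$. If $\rho\le1/2$, let $v=\infty$, and let $w$ release $C_T$ with probability $2\rho$ and escalate otherwise. Then $\sigma=\rho$ and $r(c^\star)\le2\sigma$. If $\rho>1/2$, let $v=w=T$, so that $R_{c^\star}\setminus R_v$ is empty. In both cases the backup is $2$-good.

Apply Step~3 with $a=2,1,1/2,\ldots$ as long as $a\ge64\alpha$, using $\beta'=\beta\alpha/a$. The total failure probability is at most $3\beta\sum_a\alpha/a\le3\beta/32$. The total cost is
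\[
\sum_aO\!\left(\frac Ka\log\frac a{\alpha\beta}\right)=O\!\left(\frac K\alpha\log\frac1\beta\right),
\]
which is within the budget because $\Delta\le\alpha$. Unless a failure occurs, the final backup is $64\alpha$-good.

\step{5}{Reduce the search to a penalized objective.}
From now on, let $a=64\alpha$, $\varepsilon=\Delta/8$ and $d=\lceil\log_2(a/\varepsilon)\rceil$, so that $\varepsilon/2\le a2^{-d}\le\varepsilon$. Apply Steps~1 and~2 to the final backup with $\beta'=\beta/4$. For a live cell $I$ of depth $k\le d$, define
\[
\psi_I=(1-2^{-k})\pi_I+2^{-k}w,\qquad
F(I)=\frac{b_I-\theta r_I}{\rho}+3a2^{-k}.
\]
By \eqref{eq:live}, we always have
\begin{equation}\label{eq:auto}
r(\psi_I)\ge(1-2^{-k})(\rho-2^{-k}\sigma)+2^{-k}(\rho+\sigma)\ge\rho .
\end{equation}
Suppose the backup is $a$-good and \eqref{eq:profile} holds. Then \eqref{eq:err} gives $b(\psi_I)\le b_I+(2a2^{-k}+\varepsilon)\rho$. Moreover, $r(\psi_I)\ge(1-2^{-k})r_I\ge r_I-2\rho2^{-k}$. Since $2\theta\le a$,
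\begin{equation}\label{eq:F}
b(\psi_I)-\theta r(\psi_I)\le\rho\{F(I)+\varepsilon\}.
\end{equation}
By \eqref{eq:cell}, the cell $I^\star$ of depth $d$ containing $c^\star$ satisfies
\begin{equation}\label{eq:Fstar}
F(I^\star)\le(\theta+3a)2^{-d}\le4\varepsilon .
\end{equation}

\step{6}{Minimize the objective under one root.}
Fix a live root $I_0$. Let $f$ be the minimum of $F$ over $I_0$ and its live descendants of depth at most $d$. Let $\varepsilon'\le\varepsilon$ and $\beta'\le1/2$. We show that $n=O(a\varepsilon'^{-2}\log(1/\beta'))$ evaluations yield a number $\widehat f$ and a live cell $\widehat I$ such that, with probability at least $1-\beta'$,
\begin{equation}\label{eq:root}
\min(f,\widehat f\,)\le a\quad\Longrightarrow\quad
|\widehat f-f|\le\varepsilon'\ \text{ and }\ F(\widehat I)\le f+2\varepsilon'.
\end{equation}

Consider the pairs $(\omega,t)$ such that some candidate in $I_0$ releases at round $t$ on $\omega$. Give each pair weight $\mu(\{\omega\})$. Since $\mu\le6\rho\lambda$, Proposition~\ref{prop:geometry}(iii) bounds their total weight $Z$ by $12\rho$. Draw $n$ pairs in proportion to weight and evaluate them.

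The sets $A_I=\{(\omega,\tau_{j_1}(\omega)):\omega\in G_I\}$ consist of such pairs and increase from parent to child. Let $\rho u(I)$ be the weight of the erroneous pairs in $A_I\setminus A_{I'}$, where $I'$ is the parent of $I$. For the root, use all of $A_{I_0}$. Let $\widehat u(I)$ be $Z/\rho$ times the fraction of draws that are erroneous and fall in the same set. If $I$ has depth $k$ and $I_0,\ldots,I_k=I$ is its path from the root, then
\[
F(I)=\sum_{i=0}^ku(I_i)+g(I),\qquad g(I)=3a2^{-k}-\theta r_I/\rho .
\]
The function $g$ is known. Define $\widehat F$ with $\widehat u$ in place of $u$. Let $\widehat I$ minimize $\widehat F$ over the same cells, and put $\widehat f=\widehat F(\widehat I)$.

The key point is that the increments along the path to a minimizer decay geometrically. Suppose $I$ minimizes $F$ and $F(I)\le2a$. Then $u(I_0)\le2a+2\theta\le8a$. For $i\ge1$, we have $F(I)\le F(I_{i-1})$, and \eqref{eq:cell} gives $r_I-r_{I_{i-1}}\le2^{-(i-1)}\rho$. As $u\ge0$,
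\begin{equation}\label{eq:decay}
u(I_i)\le g(I_{i-1})-g(I)\le(3a+\theta)2^{-(i-1)}\le8a2^{-i}.
\end{equation}
Since $\widehat u\ge0$ as well, the same bounds hold for $\widehat u$ along the path to $\widehat I$ whenever $\widehat f\le2a$.

Put $\varepsilon_i=(\varepsilon'/4)(3/4)^i$. Then $\sum_i\varepsilon_i\le\varepsilon'$, and $\varepsilon_i\le\varepsilon/4\le a2^{-i}$ for $i\le d$. Let $E$ be the event that, for all $i\le d$, the estimate $\widehat u$ is $(8a2^{-i},\varepsilon_i)$-accurate at every cell of depth $i$ under $I_0$. There are at most $4^i$ such cells. Write $z=n\varepsilon'^2/(3456a)$. Lemma~\ref{lem:binomial} with $\kappa\le12$ gives
\[
\mathbb P(E^c)\le\sum_{i\ge0}2\cdot4^i\exp\{-z(9/8)^i\}
\le2\mathrm e^{-z}\sum_{i\ge0}(4\mathrm e^{-z/8})^i\le\beta'
\]
as soon as $z\ge17+\log(1/\beta')$.

Work on $E$. If $f\le2a$, then \eqref{eq:decay} shows that $\widehat F$ is within $\varepsilon'$ of $F$ at a minimizer of $F$, so $\widehat f\le f+\varepsilon'$. If $\widehat f\le2a$, the empirical version of \eqref{eq:decay} gives $f\le F(\widehat I)\le\widehat f+\varepsilon'$. When $\min(f,\widehat f\,)\le a$, one of these two statements applies, and its conclusion supplies the hypothesis of the other. This proves \eqref{eq:root}.

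\step{7}{Select a root and conclude.}
Step~6 provides the estimator required by Lemma~\ref{lem:select} for the $O(K)$ live roots. Apply that lemma with equal priorities, level $4\varepsilon$, tolerance $\varepsilon$ and failure probability $\beta/4$. Run Step~6 once more on the selected root, with $\varepsilon'=\varepsilon$ and $\beta'=\beta/4$, and return $\psi=\psi_{\widehat I}$. Steps~5--7 use $O(K\alpha\Delta^{-2}\log(1/\beta))$ evaluations, and \eqref{eq:auto} gives $r(\psi)\ge\rho$.

With probability at least $1-\beta$, none of Step~4, the event \eqref{eq:profile} in Step~5, the selection, or the last run fails. In that case \eqref{eq:Fstar} shows that the selected root has $f\le5\varepsilon\le a$. Hence $F(\widehat I)\le7\varepsilon$, and \eqref{eq:F} gives
\[
b(\psi)-\theta r(\psi)\le8\varepsilon\rho\le\Delta\,r(\psi).
\]
Finally, each repetition in Step~4 adds one splice, and Step~5 adds one more. The total is at most $\lceil\log_2(2/\alpha)\rceil$, so $\psi$ is a mixture of the stated form.
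\end{proof}

\subsection{Proof of Theorem~\ref{thm:quality}}

\begin{proof}
The rule $\pi$ has $r_P(\pi)\ge\zeta>0$, so the approval stage stops almost surely. Given $\pi$, its $n_1$ labels are i.i.d.\ Bernoulli with mean $e_P(\pi)$. By Lemma~\ref{lem:binomial} with $\kappa=1$, their average is $(\alpha-\Delta_e/4,\Delta_e/4)$-accurate except with probability at most
\begin{equation}\label{eq:test}
2\exp\{-n_1\Delta_e^2/(32\alpha)\}\le\delta\eta/4 .
\end{equation}
When it is accurate, approval implies $e_P(\pi)\le\alpha$. Without approval, $b_P(\widehat\pi)=r_P(\widehat\pi)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We count the evaluations and then follow a good candidate through the algorithm.

\step{1}{Count the evaluations.}
If $D=LT$, then $|\mathcal L|\le D$ and forming $\mathcal L$ is free. Otherwise there are at most $1+\log_2(2/\rt)$ scales, since $\rho_0\ge\rt/2$. Then $|\mathcal L|=O(D)$, and by Proposition~\ref{prop:search} the searches cost $O(D\alpha\Delta_e^{-2}\log(1/\eta))$ in total. Sampling releases from the pool estimates $e_\mu$ with $\kappa=1$ in Lemma~\ref{lem:binomial}. By Lemma~\ref{lem:select}, selection from $\mathcal L$ therefore has at most the same order of cost. Adding $n_1$ gives the stated budget.

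\step{2}{Compare the pool with the population.}
By Hoeffding's inequality and a union bound, with probability at least $1-4|\mathcal V|^2\mathrm e^{-2N\xi^2}\ge1-\eta/4$,
\begin{equation}\label{eq:pool}
|r_\mu-r_P|\le\xi\quad\text{and}\quad|b_\mu-b_P|\le\xi
\end{equation}
for all rules $v\wedge v'$ with $v,v'\in\mathcal V$. By linearity, \eqref{eq:pool} extends to all their mixtures. It implies $b_\mu\le e_Pr_\mu+2\xi$ and $b_P\le e_\mu r_P+2\xi$. Hence $|e_\mu-e_P|\le4\xi/\rt=\Delta$ for any such rule with $\min(r_\mu,r_P)\ge\rt/2$.

\step{3}{Find a rule with low error.}
Fix a pool satisfying \eqref{eq:pool}, and let $c^\star$ satisfy \eqref{eq:cap}. Then $r_\mu(c^\star)\ge\rho_0$ and $e_\mu(c^\star)\le\alpha-9\Delta=\theta$. If $D=LT$, then $c^\star\in\mathcal L$. Otherwise $r_\mu(c^\star)\in[\rho,2\rho]$ for one of the scales searched. In either case, with probability at least $1-\eta/4$, the list contains a rule with $e_\mu\le\theta+\Delta$. With a further failure probability of at most $\eta/4$, the selected rule has $e_\mu(\psi)\le\theta+2\Delta$. Every rule in $\mathcal L$ has $r_\mu\ge\rho_0$, so Step~2 gives
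\[
r_P(\psi)\ge\rt-2\xi,\qquad e_P(\psi)\le\alpha-6\Delta .
\]

\step{4}{Meet the target and pass the test.}
The function $r\mapsto r+\zeta(1-r)$ is nondecreasing and equals $\rt$ at $r=\rt-2\xi$. Hence $r_P(\pi)\ge\max\{\rt,r_P(\psi)\}$. The added releases have probability $\zeta(1-r_P(\psi))\le2\xi$, so
\[
e_P(\pi)\le e_P(\psi)+2\xi/\rt\le\alpha-5\Delta=\alpha-\Delta_e/2 .
\]
By \eqref{eq:test}, such a rule is approved except with probability $\delta\eta/4$. The four failure probabilities sum to at most $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a procedure that satisfies \eqref{eq:Q} and \eqref{eq:A} with at most $n$ evaluations. Following \citet{cho2026}, we draw a deterministic quality function at random on a large finite set of tasks. The new ingredient is the pattern of scores.

\step{1}{Construct groups of tasks.}
Let $k=\lceil K/2\rceil$ and
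\[
H=\min\bigl\{\lceil\max(L,T)/2\rceil,\ \max(1,\lfloor\log_4(1/\rt)\rfloor)\bigr\}.
\]
Then $H+k-1\le\max(L,T)$. Since $\log(\mathrm e/\rt)\le4\max(1,\lfloor\log_4(1/\rt)\rfloor)$, we also have $kH\ge D/8$.

If $\rt\le1/4$, use groups $0,\ldots,H$, with masses chosen so that groups $0,\ldots,g$ have total mass $4^{g-H}$. Group $0$ then has mass at least $\rt$. If $\rt>1/4$, then $H=1$, and we use only group $1$, with mass one. Each group consists of $M$ equally likely tasks. Below, $o(1)$ refers to $M\to\infty$ with everything else fixed.

\step{2}{Assign scores.}
The generator returns fixed distinct answers in rounds $1,\ldots,T$. We identify an answer to task $x$ with the pair $(x,t)$. Group $0$ always receives score one. For $1\le g\le H$ and $1\le i\le k$, define a candidate
\[
c_{g,i}=(j_{g,i},t_{g,i})=
\begin{cases}
(i,\ g+i-1),&T\ge L,\\
(H-g+i,\ i),&T<L.
\end{cases}
\]
In round $t_{g,i}$, tasks of group $g$ receive the score $s_{j_{g,i}}$. All remaining scores are zero. Let $Z_{g,i}$ be the set of answers to tasks of group $g$ in round $t_{g,i}$. These $kH$ sets are disjoint.

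Consider $c_{g,i}$ on a task of group $g'\ge1$. If $T\ge L$, the first pass occurs in round $g'+i-1$. If $T<L$, the highest score up to round $i$ is $s_{H-g'+i}$. In both cases, $c_{g,i}$ releases exactly when $g'\le g$, and on group $g$ it releases the answers in $Z_{g,i}$. So $r_P(c_{g,i})\ge\rt$, and $Z_{g,i}$ accounts for at least three quarters of its release probability.

Condition \eqref{eq:sep} holds for every $c_{g,i}$. If $\rt\le1/4$, group $0$ ensures that no candidate is below the target. If $\rt>1/4$, every candidate has automation zero or one.

\step{3}{Draw the labels.}
Let $p_0=\alpha-3\Delta_e/2\ge\alpha/4$, and fix $p_1$ with $\alpha<p_1<\min(1,\alpha+\Delta_e/2)$. Under the baseline prior, the error labels of all pairs $(x,t)$ are independent Bernoulli$(p_1)$. For $h=(g,i)$, the $h$th prior uses $p_0$ on $Z_h$ and is otherwise the same. All other answers are declared incorrect. Let $\mathbb Q_0$ and $\mathbb Q_h$ be the joint laws of the labels and the procedure's transcript, which includes its randomization and all unlabeled observations.

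The law of a trajectory is the same in all these environments. Hence the event $E=\{r_P(\widehat\pi)\ge\rt\}$ is determined by the transcript. Under $\mathbb Q_h$, the law of large numbers shows that $e_P(c_h)$ converges in probability to a limit that is at most $\frac34p_0+\frac14p_1<\alpha-\Delta_e$. Requirement \eqref{eq:A} thus gives
\begin{equation}\label{eq:alt}
\mathbb Q_h(E)\ge1-\eta-o(1)\qquad\text{for every }h.
\end{equation}

\step{4}{Show that the target is rarely reached under the baseline.}
Condition on the transcript. Let $q_{x,t}\le1/M$ be the probability that a deployment task is $x$ and $\widehat\pi$ releases its $t$th answer. Then $r_P(\widehat\pi)=\sum q_{x,t}\le1$ and $b_P(\widehat\pi)=\sum q_{x,t}Y_{x,t}$. Under $\mathbb Q_0$, the unevaluated labels remain independent Bernoulli$(p_1)$. So $b_P(\widehat\pi)$ has conditional mean at least $p_1r_P(\widehat\pi)-n/M$ and conditional variance at most $\sum q_{x,t}^2\le1/M$.

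On $E$, this mean exceeds $\alpha r_P(\widehat\pi)$ by at least $(p_1-\alpha)\rt-n/M$. By Chebyshev's inequality, the event $E\cap\{b_P(\widehat\pi)\le\alpha r_P(\widehat\pi)\}$ has probability $o(1)$. Requirement \eqref{eq:Q} now gives
\begin{equation}\label{eq:null}
\mathbb Q_0(E)\le\delta+o(1).
\end{equation}

\step{5}{Change measure in both directions.}
Let $N_h$ be the number of distinct evaluated answers in $Z_h$, so that $\sum_hN_h\le n$. Write $\KL(u,v)$ for the divergence between Bernoulli laws. The conditional law of the next observation differs between $\mathbb Q_0$ and $\mathbb Q_h$ only when a new answer in $Z_h$ is evaluated. By the chain rule, the two divergences between the transcript laws are the left sides below. Data processing, \eqref{eq:alt} and \eqref{eq:null} then give
\begin{align}
\mathbb E_0[N_h]\,\KL(p_1,p_0)&\ge\KL(1-\delta,\eta)-o(1)\ge\tfrac14\log(1/\eta)-o(1),\label{eq:kl0}\\
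\mathbb E_h[N_h]\,\KL(p_0,p_1)&\ge\KL(1-\eta,\delta)-o(1)\ge\tfrac14\log(1/\delta)-o(1).\label{eq:kl1}
\end{align}
Here we used $\KL(1-v,u)\ge\frac34\log(1/u)-\log2\ge\frac14\log(1/u)$ for $u,v\le1/4$.

Sum \eqref{eq:kl0} over $h$, and use $N_h\le n$ in \eqref{eq:kl1}. Let $M\to\infty$ and then $p_1\downarrow\alpha$. Since $\KL(u,v)\le(u-v)^2/\{v(1-v)\}$, both $\KL(\alpha,p_0)$ and $\KL(p_0,\alpha)$ are at most $9\Delta_e^2/\{\alpha(1-\alpha)\}$. With $kH\ge D/8$, we obtain
\[
n\ge\frac{\alpha(1-\alpha)}{\Delta_e^2}\max\left\{\frac{D\log(1/\eta)}{288},\ \frac{\log(1/\delta)}{36}\right\}
\ge\frac{\alpha(1-\alpha)}{324\,\Delta_e^2}\Bigl\{D\log\frac1\eta+\log\frac1\delta\Bigr\}.
\]
For a label-independent procedure, $\mathbb E_h[N_h]=\mathbb E_0[N_h]$, so \eqref{eq:kl1} can also be summed over $h$. The second entry of the maximum becomes $D\log(1/\delta)/288$. Averaging the two entries proves the second claim.
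\end{proof}

\subsection{Supporting Lemmas}\label{sec:lemmas}

\begin{lemma}[Accuracy of a binomial estimate]\label{lem:binomial}
Let $\widehat p$ be the average of $n$ independent Bernoulli$(p)$ variables, and let $\kappa,a,\varepsilon>0$. Then $\kappa\widehat p$ is an $(a,\varepsilon)$-accurate estimate of $\kappa p$ except with probability at most
\[
2\exp\left\{-\frac{n\varepsilon^2}{2\kappa(a+\varepsilon)}\right\}.
\]
\end{lemma}

\begin{proof}
By rescaling, we may take $\kappa=1$. The Bernstein and Chernoff inequalities \citep[Chapter~2]{boucheron2013} state that
\[
\mathbb P(\widehat p\ge p+\varepsilon)\le\mathrm e^{-n\varepsilon^2/(2p+2\varepsilon/3)},\qquad
\mathbb P(\widehat p\le p-\varepsilon)\le\mathrm e^{-n\varepsilon^2/(2p)} .
\]
An inaccurate overestimate requires $p\le a$, and the first bound applies. An inaccurate underestimate implies $\widehat p\le p'-\varepsilon$, where $p'=\min(p,a+\varepsilon)$. This event only becomes more likely when $p$ is lowered to $p'$, and then the second bound applies.
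\end{proof}

\begin{lemma}[Uniform convergence; Theorem~8.3.23 in \citealp{vershynin2018}, with the bounded differences inequality]\label{lem:vc}
Let $\mathcal U$ be a finite class of events with VC dimension at most $d\ge1$. Let $\widehat\Gamma$ be the empirical law of $n$ independent draws from $\Gamma$. With probability at least $1-\beta$,
\[
\max_{U\in\mathcal U}|\widehat\Gamma(U)-\Gamma(U)|=O\!\left(\sqrt{\frac{d+\log(1/\beta)}n}\right).
\]
\end{lemma}

The last lemma adapts median elimination \citep{evendar2006} to items with known priorities.

\begin{lemma}[Selection with priorities]\label{lem:select}
Consider $M$ items with known real priorities and unknown real values $f_i$. Fix a level $\vartheta\ge0$ and a tolerance $\varepsilon>0$ with $\vartheta+\varepsilon\le a$, and a failure probability $\beta\le1/2$. Suppose that, for every item and all $\varepsilon'\le\varepsilon$ and $\beta'\le1/2$, at most $\Lambda a\varepsilon'^{-2}\log(1/\beta')$ fresh evaluations give an estimate that is $(a,\varepsilon')$-accurate with probability at least $1-\beta'$.

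Then there is a procedure that always uses $O(\Lambda Ma\varepsilon^{-2}\log(1/\beta))$ evaluations and returns at most one item, with the following property. For any item $i^\star$ with $f_{i^\star}\le\vartheta$, with probability at least $1-\beta$ it returns an item whose value is at most $\vartheta+\varepsilon$ and whose priority is at least that of $i^\star$.
\end{lemma}

\begin{proof}
Put $q=\lceil\log_2M\rceil$, $\varepsilon_k=(\varepsilon/8)(3/4)^k$ and $\beta_k=2^{-k}\beta/6$. Let $\vartheta_0=\vartheta$ and $\vartheta_{k+1}=\vartheta_k+2\varepsilon_k$, so that $\vartheta_k\le\vartheta+\varepsilon\le a$ for all $k$.

Round $k=0,\ldots,q-1$ starts with at most $2^{q-k}$ items. Estimate each with parameters $(\varepsilon_k,\beta_k)$. An item passes if its estimate is at most $\vartheta_k+\varepsilon_k$. Keep the $2^{q-k-1}$ passing items of highest priority, or all passing items if there are fewer. After the last round, return the remaining item, if any. The cost is at most
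\[
\sum_{k\ge0}2^{q-k}\cdot64\Lambda a\varepsilon^{-2}(16/9)^k\log(6\cdot2^k/\beta)
=O\bigl(\Lambda Ma\varepsilon^{-2}\log(1/\beta)\bigr).
\]

Suppose that round $k$ starts with an item whose value is at most $\vartheta_k$ and whose priority is at least that of $i^\star$. This holds for $k=0$. That item passes except with probability $\beta_k$. An item with value above $\vartheta_{k+1}$ passes only if its estimate is inaccurate. By Markov's inequality, fewer than $2^{q-k-1}$ such items pass, except with probability $2\beta_k$. Outside these two exceptions, either the given item is kept, or $2^{q-k-1}$ items of at least its priority are kept and one of them has value at most $\vartheta_{k+1}$. The hypothesis therefore carries over to round $k+1$. The total failure probability is at most $\sum_k3\beta_k\le\beta$.
\end{proof}

\end{document}
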